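# A Sharp Product Law for the Prediction Error of DeePC in Descriptor Systems with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-enabled predictive control (DeePC) extends to uncontrollable descriptor systems when the data are exact. We determine how much prediction accuracy is lost by not knowing the model when the noise is bounded. Consider a regular descriptor system with $p$ outputs, a known bound on its index, and output noise of known size $\varepsilon$. Let $e_i$ be the smallest worst-case error in output $i$ of a predictor that knows the model and has a given finite memory. If a few recent windows are appended to a persistently exciting offline Hankel matrix, the regularized DeePC predictor has error at most
$$(p+1)\,\kappa\; e_i\prod_{j=1}^p\frac{e_j}{\varepsilon}$$
at every instant after a fixed start-up period. No assumption is made on order, stability, controllability or observability. The constant $\kappa$ depends only on the offline input. It equals $2$ for an exponentially long experiment and is linear in the window length for a pulse experiment. Conversely, in the worst case over plants with given $e_j\ge2\varepsilon$, no method improves on $e_i\prod_j(e_j/\varepsilon)$ by more than a factor $2^{p+1}$. We also show that DeePC follows full-state model predictive control on robustly invariant sets. For linearized power and water networks with bounded energy, we obtain error bounds and data lengths that do not depend on the network size.

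## 1. Introduction

Power and water networks combine dynamics with algebraic balance laws and are naturally modeled as descriptor systems [1]. They have many states and few actuators, so many of their modes are uncontrollable or nearly so. DeePC [2] is attractive for such plants because it predicts directly from recorded trajectories. It rests on Willems' fundamental lemma [3], which assumes controllability, exact data, and an order of excitation exceeding the order of the plant.

Schmitz et al. [4] proved the lemma for R-controllable and R-observable descriptor systems. Yu et al. [5] removed controllability for standard systems by taking the data from the first segment of the trajectory being controlled. Zhang et al. [6], the starting point of this paper, carried this online DeePC over to descriptor systems and applied it to power and water networks. These results concern exact data. Without controllability they are not robust uniformly in the plant: arbitrarily small noise can cause an error of order one, already for second-order plants (Remark 2). Robust guarantees such as [7, 8] assume controllability, and their constants involve smallest singular values of data or system matrices. More recent work bounds the error of an approximate projector onto the behavior [9] or studies statistical performance limits [10].

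These results leave open a basic question. How much worse must a data-driven predictor be than the best predictor that knows the model? We answer it for bounded noise, as follows.

1. We prove a fundamental lemma whose constants depend only on the input and on an approximate annihilating polynomial (Theorem 1). The offline record need not contain the uncontrollable modes that are active online.
2. We deduce the product law in the abstract (Theorem 2). For one output, it says that DeePC at most squares the noise gain of the best model-based predictor, up to the factor $2\kappa$.
3. We prove a matching worst-case lower bound for every number of outputs and every horizon (Theorem 3). For one output and one step, we also prove a lower bound for each individual bounded uncontrollable subsystem (Theorem 4).
4. We give consequences for the closed loop (Theorem 5) and for networks (Theorem 6).

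Several ingredients have precedents. Data matrices have been assembled from several records [11] and updated online [12], and disturbance modes present in the data are treated in [13]. Polynomials that nearly annihilate the state matrix are used for identification and online learning in [14, 15, 16, 17]. Those papers bound parameter errors or time-averaged losses, whereas a predictive controller needs a bound at each instant and for each candidate input. The closest idea comes from adaptive filtering [18, 19]. There, a fitted filter is commuted with an unknown oracle filter to estimate a scalar signal in Gaussian noise, at the price of a power of the oracle's norm. Our upper bound uses a commutation of this kind. To our knowledge, the resulting fundamental lemma, the product law and its sharpness are new.

**Notation.** For a sequence $y$, the vector $y_{[k,l]}$ stacks $y(k),\dots,y(l)$, and $H_n(y)$ is the Hankel matrix with $n$ block rows. The sequence is persistently exciting of order $n$ if $H_n(y)$ has full row rank. The shift is $(\sigma y)(k)=y(k+1)$. For a polynomial or a row of polynomials in $\zeta$, $\|\cdot\|_1$ is the sum of the absolute values of all coefficients. The standard unit vectors are $\mathbf e_i$, and $\mathbb T$ is the unit circle.

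## 2. Preliminaries

Consider the regular descriptor system
$$Ex(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\tag{1}$$
with $m$ inputs, $p$ outputs and nilpotency index $s$. Fix an integer $d\ge s-1$. In quasi-Weierstrass form, the fast state at time $k$ is a linear function of $u_{[k,k+d]}$ [1]. Eliminating it and adding noise gives
$$z(k+1)=A_1z(k)+B_1u(k)+w(k),\qquad y(k)=C_1z(k)+\sum_{j=0}^{d}D_ju(k+j)+v(k),\tag{2}$$
where $z\in\mathbb R^q$ is the slow state. Disturbances acting through the fast subsystem are counted in $v$.

A *plant* consists of (2) and the bounds
$$\|u(k)\|_\infty\le1,\qquad \|v(k)\|_\infty\le\varepsilon,\qquad w(k)\in W,\qquad z(k)\in Z.\tag{3}$$
Here $W$ and $Z$ are nonempty convex sets, symmetric about the origin. The choices $W=\{0\}$ and $Z=\mathbb R^q$ are allowed. We assume $\varepsilon>0$, except that Theorem 1 also permits $\varepsilon=0$.

A pair $(u,y)$ is *admissible* if (2) and (3) hold for all $k\ge0$ with some $z,w,v$. The set $\mathcal B$ of admissible pairs is convex, symmetric and invariant under $\sigma$. Every record below is a restriction of an admissible pair. The DeePC predictor uses $\varepsilon$ and $d$, but no other information about the plant.

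Fix a horizon $L\ge1$ and a memory $N\ge L$.

**Definition 1 (Model-based error).** For $i=1,\dots,p$, let
$$e_i=\inf_{\varphi}\ \sup_{(u,y)\in\mathcal B}\big|y_i(N)-\varphi(u_{[0,N+d]},y_{[0,N-L]})\big|,\qquad \Lambda_i=e_i/\varepsilon .$$
The infimum is over all functions $\varphi$, which may depend on the plant. We call $\Lambda_i$ the *noise gain* of output $i$.

Thus $e_i$ is the best $L$-step prediction error when the model is known. The next lemma is Smolyak's lemma on optimal linear recovery (see [20]). We include the proof.

**Lemma 1.** *Suppose $e_i<\infty$. Then*
$$e_i=\sup\{y_i(N):(u,y)\in\mathcal B,\ u_{[0,N+d]}=0,\ y_{[0,N-L]}=0\}.\tag{4}$$
*Moreover, there are polynomial rows $P_i=\zeta^N\mathbf e_i^\top+\sum_{j=0}^{N-L}P_{ij}\zeta^j$ and $G_i$, with $\deg G_i\le N+d$, such that*
$$\|P_i\|_1\le\Lambda_i,\qquad \big|(P_i(\sigma)y-G_i(\sigma)u)(k)\big|\le e_i\quad\text{for all }(u,y)\in\mathcal B,\ k\ge0.\tag{5}$$

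**Proof.** Let $S$ be the set of pairs $(\xi,y_i(N))$ generated by $\mathcal B$, where $\xi=(u_{[0,N+d]},y_{[0,N-L]})$. It is convex and symmetric. The function $\gamma(\xi)=\sup\{b:(\xi,b)\in S\}$ is concave on the projection of $S$, and this projection has $0$ in its relative interior.

Symmetry gives $\gamma(0)\le e_i$. Concavity at the points $\pm\xi$ then shows that $\gamma$ is finite on the projection. Hence it has a supergradient $\lambda$ at $0$, so that $b-\lambda^\top\xi\le\gamma(0)$ on $S$. By symmetry, $|b-\lambda^\top\xi|\le\gamma(0)$ on $S$. This proves (4) and gives $P_i$ and $G_i$. Shift invariance extends the residual bound to all $k$.

Finally, $(0,v)\in\mathcal B$ for every sequence $v$ bounded by $\varepsilon$. Matching the signs of $v$ to the coefficients of $P_i$ gives $\varepsilon\|P_i\|_1\le e_i$. ∎

The minimal polynomial used in [5, 6] is replaced by the following notion.

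**Definition 2 (Annihilator).** A real scalar polynomial $a=\zeta^M+\sum_{j=0}^{M-L}a_j\zeta^j$ is an *$\eta$-annihilator* if there is a polynomial matrix $G$ of degree at most $M+d$ such that
$$\|(a(\sigma)y-G(\sigma)u)(k)\|_\infty\le\eta\quad\text{for all }(u,y)\in\mathcal B,\ k\ge0.$$

Multiplication by $\zeta$ raises the degree without changing $\eta$ or $\|a\|_1$. In particular, an $\eta$-annihilator of degree at most $N$ gives $e_i\le\eta$ for all $i$.

Iterating (2) gives, for any scalar polynomial $a$,
$$a(\sigma)y=G(\sigma)u+C_1a(A_1)z+G_w(\sigma)w+a(\sigma)v,\tag{6}$$
where $\deg G\le\deg a+d$ and $G_w$ depends only on $a,A_1,C_1$.

Let $\delta\ge1$ bound the degree of the minimal polynomial of $A_1$. Subtract from $\zeta^{\delta+L-1}$ its remainder modulo the minimal polynomial, and call the result $a_{\min}$. It has the form required in Definition 2, and $a_{\min}(A_1)=0$.

## 3. A robust fundamental lemma for uncontrollable systems

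Fix $M\ge L$ and put $\ell=M+N+L+d$. Let $(u^o_{[0,T+d-1]},y^o_{[0,T-1]})$ be an offline record whose input is persistently exciting of order $\ell$. Define
$$\kappa=1+\max_{\|\xi\|_\infty\le1}\ \min\big\{\|h\|_1: H_\ell(u^o_{[0,T+d-1]})h=\xi\big\}.\tag{7}$$
Two experiments will serve as examples.

- **The pulse experiment** has $(m+1)\ell-1$ input samples. They vanish except for $u^o(i\ell-1)=\mathbf e_i$, $i=1,\dots,m$. The Hankel matrix is a permutation matrix, so $\kappa=1+m\ell$.
- **A full experiment** contains every vector of $\{-1,1\}^{m\ell}$ as a window, so $\kappa=2$. Such exponentially long inputs are standard in worst-case identification; see [21].

Let $(u,y)\in\mathcal B$ be the online trajectory. Its initial state is unrelated to the offline record. At time $t\ge N+M$, the outputs up to $t-1$ have been measured and the inputs up to $t+d-1$ have been committed. Form
$$\begin{aligned}
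U&=\big[\,H_{N+L+d}(u^o_{[0,T+d-1]})\quad H_{N+L+d}(u_{[t-N-M,\,t+d-1]})\,\big],\\
Y&=\big[\,H_{N+L}(y^o_{[0,T-1]})\quad H_{N+L}(y_{[t-N-M,\,t-1]})\,\big].
\end{aligned}\tag{8}$$
The second blocks hold the $M-L+1$ most recent complete windows. The window to be represented is
$$\mathbf u=u_{[t-N,\,t+L+d-1]},\qquad \mathbf y=y_{[t-N,\,t+L-1]}.$$

**Theorem 1.** *Suppose the plant has an $\eta$-annihilator $a$ of degree $M$ and the offline input is persistently exciting of order $\ell$. For every $(u,y)\in\mathcal B$ and every $t\ge N+M$, there is a vector $g$ such that*
$$Ug=\mathbf u,\qquad \|Yg-\mathbf y\|_\infty\le\kappa\eta,\qquad 1+\|g\|_1\le\kappa\|a\|_1 .\tag{9}$$

**Proof.** Put $t_0=t-N-M$. Write $a=\sum_{j=0}^Ma_j\zeta^j$, so that $a_M=1$ and $a_j=0$ for $M-L<j<M$. By (7), there are numbers $h_i$, $0\le i\le T-M-N-L$, with $\|h\|_1\le\kappa-1$ and
$$\sum_ih_iu^o(i+l)=u(t_0+l),\qquad 0\le l<\ell.\tag{10}$$

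Define $g$ as follows. The offline column starting at time $k$ has weight $\sum_{i+j=k}h_ia_j$. The online column starting at time $t_0+j$, $0\le j\le M-L$, has weight $-a_j$. Then
$$\|g\|_1\le\|h\|_1\|a\|_1+\|a\|_1-1\le\kappa\|a\|_1-1 .$$

The window $(\mathbf u,\mathbf y)$ starts at $t_0+M$. Hence block $l$ of $Ug-\mathbf u$, for $0\le l<N+L+d$, is
$$\sum_ih_i\,(a(\sigma)u^o)(i+l)-(a(\sigma)u)(t_0+l).$$
It vanishes by (10), because $l+M<\ell$.

Block $l$ of $Yg-\mathbf y$, for $0\le l<N+L$, is the same expression with $y^o,y$ in place of $u^o,u$. Substitute $a(\sigma)y=G(\sigma)u+r$ and $a(\sigma)y^o=G(\sigma)u^o+r^o$, where $r$ and $r^o$ are bounded by $\eta$. The input terms cancel by (10), because $l+M+d<\ell$. What remains is
$$\sum_ih_ir^o(i+l)-r(t_0+l),$$
whose entries are at most $\kappa\eta$ in absolute value. ∎

**Remark 1.** For exact data, take $a=a_{\min}$ and $\eta=0$. Every window is then a combination of the offline windows and the last $\delta$ complete online windows. In [5, 6], the exciting record must be the beginning of the controlled trajectory. Here it may be any record of the same plant, at the cost of $L-1$ further orders of excitation. The online input need not be exciting at all.

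## 4. Data-driven prediction error bounds

Split $Y$ into its first $N$ block rows $Y_{\rm p}$ and its last $L$ block rows $Y_{\rm f}$. Write $\mathbf y_{\rm p}=y_{[t-N,t-1]}$. For a candidate future input, the *DeePC predictor* is $\hat y_{[t,t+L-1]}=Y_{\rm f}\hat g$, where $\hat g$ solves the linear program
$$\min_g\ \Phi(g):=\|Y_{\rm p}g-\mathbf y_{\rm p}\|_\infty+\varepsilon(1+\|g\|_1)\quad\text{s.t.}\quad Ug=\mathbf u.\tag{11}$$
We also consider the usual quadratic regularization
$$\min_g\ \Psi(g):=\|Y_{\rm p}g-\mathbf y_{\rm p}\|_2^2+\varepsilon^2\|g\|_2^2\quad\text{s.t.}\quad Ug=\mathbf u.\tag{12}$$

Theorem 1 needs a scalar polynomial, whereas the optimal model-based predictors mix the outputs. A determinant connects the two.

**Lemma 2.** *Suppose all $e_j$ are finite and put $\Pi=\prod_{j=1}^p\Lambda_j$. Then there is a $p\varepsilon\Pi$-annihilator $a$ of degree $pN$ with $\|a\|_1\le\Pi$.*

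**Proof.** Stack the rows of Lemma 1 into matrices $P$ and $G$, and let $a=\det P$. As $\zeta\to\infty$ we have $P=\zeta^N(I+O(\zeta^{-L}))$. Hence $a=\zeta^{pN}(1+O(\zeta^{-L}))$, which is the required form.

The norm $\|\cdot\|_1$ is submultiplicative. Expanding determinants therefore gives
$$\|a\|_1\le\prod_j\|P_j\|_1\le\Pi,\qquad \|(\operatorname{adj}P)_{ij}\|_1\le\prod_{l\ne j}\Lambda_l .$$
Let $r=P(\sigma)y-G(\sigma)u$, so that $|r_j(k)|\le\varepsilon\Lambda_j$. Then
$$a(\sigma)y-\big((\operatorname{adj}P)G\big)(\sigma)u=(\operatorname{adj}P)(\sigma)r .$$
Each entry on the right is a sum of $p$ terms bounded by $\varepsilon\Pi$. Finally, $(\operatorname{adj}P)G$ has degree at most $pN+d$. ∎

**Theorem 2 (Product law).** *Suppose all $e_j$ are finite and the offline input is persistently exciting of order $\ell$. For every $(u,y)\in\mathcal B$, every $t\ge N+M$ and $0\le l<L$, the predictor (11) satisfies*
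$$|\hat y_i(t+l)-y_i(t+l)|\le\Delta_i,$$
*with either of the following values of $\Delta_i$.*

*(a) If there is an $\eta$-annihilator $a$ of degree at most $M$, then*
$$\Delta_i=\kappa\,(\|a\|_1+\eta/\varepsilon)\,e_i .\tag{13}$$

*(b) If $M\ge pN$, then, with no further assumption,*
$$\Delta_i=(p+1)\,\kappa\;e_i\prod_{j=1}^p\frac{e_j}{\varepsilon}.\tag{14}$$

*For the predictor (12), the bounds hold with the additional factor $\beta=\sqrt{pN(n_c+1)}$, where $n_c$ is the number of columns of $Y$.*

**Proof.** Let $g$ satisfy $Ug=\mathbf u$. Regard $\tilde y=Yg-\mathbf y$ as a sequence indexed by $0,\dots,N+L-1$. The pair $(0,\tilde y)$ is a linear combination of admissible windows, with coefficients whose absolute values sum to $1+\|g\|_1$. By (5),
$$|(P_i(\sigma)\tilde y)(l)|\le e_i(1+\|g\|_1),\qquad 0\le l<L.$$
The leading term on the left is $\tilde y_i(N+l)$. All other terms have time index at most $l+N-L\le N-1$, so they involve only entries of $Y_{\rm p}g-\mathbf y_{\rm p}$. Since $\|P_i\|_1\le\Lambda_i$ and $e_i=\varepsilon\Lambda_i$, we obtain
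$$|\tilde y_i(N+l)|\le\Lambda_i\Phi(g).\tag{15}$$

By Theorem 1, the minimum of $\Phi$ is at most $\kappa(\eta+\varepsilon\|a\|_1)$. Together with (15), this proves (a). Part (b) follows from (a) and Lemma 2.

For (12), the Cauchy–Schwarz inequality and comparison of norms give
$$\Phi(g)-\varepsilon\le\sqrt{(n_c+1)\Psi(g)},\qquad \sqrt{\Psi(g)}\le\sqrt{pN}\,(\Phi(g)-\varepsilon).$$
Thus the minimizer of $\Psi$ satisfies $\Phi\le\beta\min\Phi$, and (15) applies again. ∎

Estimates of the type (15), which bound the error by the slack and the size of $g$, are familiar in robust DeePC [7]. Theorem 1 and Lemma 2 bound their right-hand side in advance, for every plant. The polynomials occur only in the proof, and the predictor never computes them.

**Corollary 1.** *Let $Z=\mathbb R^q$, let $\|w\|_2\le\varepsilon$ on $W$, and let $N,M\ge\delta+L-1$. Under the excitation assumption of Theorem 2, the error of (11) is at most $c\kappa\varepsilon$, where $c$ depends only on $A_1,C_1,\delta$ and $L$.*

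**Proof.** By (6), $a_{\min}$ is an $\eta$-annihilator with $\eta\le c'\varepsilon$, where $c'$ has the stated dependence. Apply (13) with $e_i\le\eta$. ∎

**Remark 2 (The recent columns are needed).** Take $L=1$, $M\ge N\ge2$, $\varepsilon<1$ and $W=\{0\}$. Consider a plant without input action, with
$$A_1=\operatorname{diag}(1,\,1-\varepsilon/T),\qquad C_1=[\,1\ \ {-1}\,],\qquad z(0)=(1,1)^\top .$$
Its noise-free output $1-(1-\varepsilon/T)^k$ is at most $\varepsilon$ for $k\le T$, so the first $T$ measurements may all be zero. DeePC based on this first segment then predicts zero forever, with any regularization, while the output tends to $1$. The characteristic polynomial shows that $e_1\le4\varepsilon$. With the recent columns, the error is therefore at most $32\kappa\varepsilon$.

## 5. Lower bounds for data-driven prediction

In this section a *method* may choose an offline experiment of any length, possibly with feedback. It then predicts $y(t)$ by any function of the offline record, the online input and $y_{[0,t-1]}$. Its error on a plant is the supremum over the admissible records.

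**Theorem 3.** *Fix $m,p,L,N,\varepsilon$, an output $i$, and numbers $\Lambda_1,\dots,\Lambda_p\ge2$. There are two plants of order $pL$, both with $e_j=\varepsilon\Lambda_j$ for all $j$, with the following property. For every method and every $t$, the error in $y_i(t)$ on one of the two plants is at least*
$$\varepsilon(\Lambda_i-1)\prod_{j=1}^p(\Lambda_j-1)\ \ge\ 2^{-p-1}\,e_i\prod_{j=1}^p\frac{e_j}{\varepsilon}.\tag{16}$$

**Proof.** Read output indices modulo $p$. Define plants $\Sigma_\pm$ without input action by
$$\xi_j(k+L)=c_j\,\xi_{j-1}(k),\qquad y=\xi+v,$$
where $c_j=\Lambda_j-1$ for $j\ne i$ and $c_i=\pm(\Lambda_i-1)$. The state is $\xi_{[k,k+L-1]}$, and $W=\{0\}$, $Z=\mathbb R^{pL}$. Since $|c_j|\ge1$, solutions extend backward in time and satisfy $\|\xi(k-L)\|_\infty\le\|\xi(k)\|_\infty$.

The predictor $c_jy_{j-1}(N-L)$ shows that $e_j\le\varepsilon\Lambda_j$. For the reverse inequality, take the solution supported on $N+L\mathbb Z$ with $\xi(N-L)=\varepsilon\mathbf e_{j-1}$. Noise can cancel it up to time $N-L$ and make $|y_j(N)|=\varepsilon\Lambda_j$. By (4) and symmetry, $e_j=\varepsilon\Lambda_j$.

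Now let $\xi^\pm$ be the solution of $\Sigma_\pm$ supported on $t+L\mathbb Z$ with
$$\xi^\pm(t-(p+1)L)=\pm\varepsilon\mathbf e_{i-1}.$$
Let the noise cancel it up to that time and vanish afterward. The two signs cancel in the next step, so $\xi^\pm(t-pL)=\varepsilon|c_i|\mathbf e_i$.

The following $p-1$ steps use only the coefficients $c_j$ with $j\ne i$. Hence the two measured outputs agree at all times before $t$, and
$$\xi^\pm(t-L)=\varepsilon\prod_j|c_j|\;\mathbf e_{i-1},\qquad \xi^\pm(t)=\pm\varepsilon|c_i|\prod_j|c_j|\;\mathbf e_i .$$
Let both plants be at rest and noise-free during the offline experiment. The method then receives the same data from both, so on one of them it errs by at least half the difference of the outputs. ∎

**Corollary 2.** *Let $\Lambda_j\ge2$ and $t\ge(p+1)N$. Over the plants with $e_j\le\varepsilon\Lambda_j$ for all $j$, the minimax error in $y_i(t)$ lies between $2^{-p-1}$ and $2(p+1)$ times $\varepsilon\Lambda_i\prod_j\Lambda_j$. The predictor (11) with $M=pN$ and a full experiment meets the upper bound.*

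**Proof.** Combine Theorem 3 with (14) for $\kappa=2$. ∎

**Remark 3.** Assuming controllability alone does not remove the lower bound. The state matrices above are weighted cyclic shifts, so an arbitrarily small $B_1$ makes both plants controllable. With $W=B_1[-1,1]^m$, the disturbance can cancel the input and the same records occur. The errors $e_j$ increase only by $O(\|B_1\|)$.

Theorem 3 uses two particular plants. For one output, the square also appears for every bounded uncontrollable subsystem of large noise gain.

Let $p=L=1$. Let $\Sigma_0$ be any plant without a state constraint, and let $\Xi$ be any plant with $B_1=0$, all $D_j=0$, and compact $W$ and $Z$. Write $\Sigma_0+\Xi$ for the parallel connection, in which the outputs are added and there is a single noise $v$. Let $\Sigma_c$ be the parallel connection of $\Sigma_0$ with the unconstrained scalar mode $\xi(k+1)=c\,\xi(k)$.

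**Theorem 4.** *Let $t\ge2$ and let $\Lambda$ be the noise gain of $\Xi$ with memory $t-1$. The errors $\mathcal E$ of any method at time $t$ satisfy*
$$\mathcal E(\Sigma_0+\Xi)+\mathcal E(\Sigma_c)\ge(c-1)\varepsilon\Lambda\qquad\text{for all }c>1.\tag{17}$$
*If, in addition, $\mathcal E(\Sigma_c)\le C_0\varepsilon(c+1)^2$ for all $c>1$, with $C_0>0$, and $\Lambda\ge16C_0$, then*
$$\mathcal E(\Sigma_0+\Xi)\ge\varepsilon\Lambda^2/(8C_0).$$

**Proof.** By (4), $\Xi$ has an admissible output $y$ with $y_{[0,t-2]}=0$ and with $y(t-1)=e'$ arbitrarily close to $\varepsilon\Lambda$. Average it over the future:
$$\bar y(k)=(1-c^{-1})\sum_{j\ge0}c^{-j}y(k+j).$$
The weights are nonnegative and sum to one. Averaging $z,w,v$ in the same way shows that $\bar y$ is admissible, because their constraint sets are compact and convex.

By construction, $\bar y(k+1)=c\bar y(k)-(c-1)y(k)$. Therefore
$$\bar y(k)=c^k\bar y(0)\quad(k<t),\qquad \bar y(t)=c^t\bar y(0)-(c-1)e'.$$
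Offline, let only $\Sigma_0$ respond. Online, apply zero input and keep $\Sigma_0$ at rest. The two plants then supply the same data, and their outputs at time $t$ differ by $(c-1)e'$. This proves (17).

For the second claim, choose $c+1=\Lambda/(2C_0)$. Then (17) gives
$$\mathcal E(\Sigma_0+\Xi)\ge\varepsilon\Big(\frac{\Lambda^2}{4C_0}-2\Lambda\Big)\ge\frac{\varepsilon\Lambda^2}{8C_0}.\qquad∎$$

**Remark 4.** Let $M\ge N\ge2$ and $t\ge N+M$, and let $\Sigma_0$ have noise gain $\Lambda_0<\infty$ with memory $N-1$. Multiplying its relation (5) by $\zeta-c$ shows that $\Sigma_c$ has noise gain at most $(c+1)\Lambda_0$. Thus (11) satisfies the additional bound on $\mathcal E(\Sigma_c)$ with $C_0=2\kappa\Lambda_0^2$.

In particular, write $\Lambda(n)$ for the noise gain of $\Xi$ with memory $n$, and take $M=N$ and $t=2N$. If $\Lambda(2N-1)\ge32\kappa$, the error of (11) on $\Xi$ itself lies between
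$$\frac{\varepsilon\Lambda(2N-1)^2}{16\kappa}\qquad\text{and}\qquad 2\kappa\,\varepsilon\Lambda(N)^2 .$$

## 6. Applications to DeePC of descriptor systems

At time $t$, the decision variable is $f=u_{[t+d,\,t+L+d-1]}$. The prediction $\hat y(f)$ obtained from (12) is affine in $f$. Let $\mathbb U\subseteq[-1,1]^m$ be nonempty, closed and convex, let $Q\succeq0$ and $R\succ0$, and let $\mathbf y^s$ be the stacked reference. DeePC solves
$$\min_{f\in\mathbb U^L}\ \|\hat y(f)-\mathbf y^s\|_Q^2+\|f\|_R^2\tag{18}$$
and commits the first block of the solution.

We compare it with a model predictive controller that knows both the model and the extended state $\chi(t)=(z(t),u_{[t,t+d-1]})$. This controller solves (18) with the true noise-free response $y^\circ(f)=O\chi+\Gamma f$ in place of $\hat y(f)$. Call its solution $f^\circ(\chi)$.

**Theorem 5.** *Under the assumptions of Theorem 2(a) or (b), fix $b\ge0$ and put*
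$$\Delta=\beta\Big(L\sum_i\Delta_i^2\Big)^{1/2},\qquad \theta=\frac{\|Q\|\,\Delta\,(\|\Gamma\|+\Delta+b)}{\lambda_{\min}(R)} .$$
*Let $\mathcal X$ be a set of extended states with the following properties.*

1. *For $\chi\in\mathcal X$, we have $\|y^\circ(f^\circ(\chi))-\mathbf y^s\|_2\le b$.*
2. *For $\chi\in\mathcal X$ and $f\in[-1,1]^{mL}$, the noise-free response can be continued so that (3) always holds. This is automatic if $Z=\mathbb R^q$.*
3. *$\mathcal X$ is invariant under all $w\in W$ and all inputs in $\mathbb U$ within Euclidean distance $\theta$ of the first block of $f^\circ(\chi)$.*

*Suppose (3) holds up to a time $t_1\ge N+M$ with $\chi(t_1)\in\mathcal X$, and DeePC is used from then on, with noise obeying (3). Then for all $t\ge t_1$, the state stays in $\mathcal X$ and the DeePC input is within $\theta$ of the model-based input.*

**Proof.** Suppose (3) holds up to time $t$ and $\chi(t)\in\mathcal X$. By property 2 and Theorem 2,
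$$\|\hat y(f)-y^\circ(f)\|_2\le\Delta\qquad\text{for all }f\in[-1,1]^{mL}.$$
Using $\pm f$ with $\|f\|_2=1$ shows that the linear part $\hat\Gamma$ of $\hat y$ satisfies $\|\hat\Gamma-\Gamma\|\le\Delta$. At $f^\circ$, the gradients of the two costs differ by
$$\rho=2\hat\Gamma^\top Q(\hat y-y^\circ)+2(\hat\Gamma-\Gamma)^\top Q(y^\circ-\mathbf y^s).$$
By property 1, $\|\rho\|_2\le2\lambda_{\min}(R)\theta$.

Let $\hat f$ solve (18). The two optimality conditions and strong convexity give
$$2\lambda_{\min}(R)\|\hat f-f^\circ\|_2^2\le\|\rho\|_2\,\|\hat f-f^\circ\|_2 .$$
Thus $\|\hat f-f^\circ\|_2\le\theta$. Property 3 gives $\chi(t+1)\in\mathcal X$, and the claim follows by induction. ∎

DeePC therefore inherits every tracking bound that the model-based controller has on $\mathcal X$ under input errors of size $\theta$. In the setting of Corollary 1, with a fixed offline input and fixed $b$, we have $\theta=O(\varepsilon)$.

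For large networks, the degree $\delta$ in Corollary 1 can be avoided. Let $K$ be a compact subset of the closed unit disc, symmetric about the real axis, and let $\mu$ be the fraction of $\mathbb T$ covered by $K$. Say that a plant has *type $(K,c)$* if:

- $W=\{0\}$, and $Z$ is the Euclidean ball of radius $c$;
- each row of $C_1$ has Euclidean norm at most $c$;
- $\|a(A_1)\|\le c\max_K|a|$ for all polynomials $a$.

**Theorem 6.** *Let $0<\varepsilon\le1/2$.*

*(a) For each $\nu>\mu$, there is a constant $C_*$, depending only on $K,c,\nu,m,L,d$, with the following property. With the pulse experiment and a suitable $N=M\le C_*\log(1/\varepsilon)$, the predictor (11) has error at most $C_*\varepsilon^{1-2\nu}$ on every plant of type $(K,c)$, for all $t\ge2N$.*

*(b) Let $0\le\mu\le1/2$ and $K=\{e^{\mathrm i\phi}:|\phi|\le\pi\mu\}$. For every $t$, there are single-output plants of types $(K,1)$ and $(-K,1)$, with orthogonal state matrices, such that every method has error at least $\frac12\varepsilon^{1-2\mu}$ at time $t$ on one of them.*

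**Proof.** See the appendix. ∎

The polynomial used for (a) is of the classical Szegő type, and related constructions appear in [17, 22]. The doubling of $\mu$ is the square law, and part (b) shows that it also occurs when all plants are lossless. It is analogous to the factor two in spectrum-blind sampling [23].

The two case studies below are analytical. We use exact zero-order-hold sampling with period $\tau$, rather than the Euler scheme of [6], and we consider measurement noise only.

### 6.1. Case Study 1: Frequency prediction in power networks

Consider the linearized swing equations of a connected lossless network with Laplacian $\mathcal L$, diagonal inertia matrix $\tilde M\succ0$ and damping matrix $\tilde D\succeq0$. Eliminating the load buses leaves a Schur complement $\mathcal L_r\succeq0$. Let $\vartheta$ and $\omega$ be the generator angles and frequencies. In the coordinates $z=(\mathcal L_r^{1/2}\vartheta,\tilde M^{1/2}\omega)$, we have $A_1=e^{\tau F}$, where
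$$F=\begin{bmatrix}0&S\\-S^\top&-\tilde M^{-1/2}\tilde D\tilde M^{-1/2}\end{bmatrix},\qquad S=\mathcal L_r^{1/2}\tilde M^{-1/2}.$$
The matrix $\mathcal L_r$ is bounded above by the generator block of $\mathcal L$, and $\mathcal L\preceq2\operatorname{diag}(\mathcal L_{ii})$. Hence $\|S\|\le\bar\omega$ whenever $\bar\omega^2\ge2\mathcal L_{ii}/\tilde M_{ii}$ at every generator.

The numerical range of $F$ therefore lies in $\{\operatorname{Re}\lambda\le0,\ |\operatorname{Im}\lambda|\le\bar\omega\}$. The Crouzeix–Palencia theorem [24] states that, for entire $h$, the norm $\|h(F)\|$ is at most $1+\sqrt2$ times the maximum of $|h|$ on the numerical range. Apply it to $h(\lambda)=a(e^{\tau\lambda})$. For $\bar\omega\tau\le\pi$, this gives the required polynomial bound with
$$K=\{re^{\mathrm i\phi}:0\le r\le1,\ |\phi|\le\bar\omega\tau\},\qquad \mu=\bar\omega\tau/\pi .$$
Since $A_1$ is a contraction, a record that stays in an energy ball can be continued inside it with zero input.

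Suppose $\bar\omega\tau<\pi/2$, and suppose the energy is bounded on the offline record and on the online trajectory, including the prediction horizon. For any $\gamma>0$, DeePC then predicts the generator frequencies with error $O(\varepsilon^{1-2\bar\omega\tau/\pi-\gamma})$ from $O(\log(1/\varepsilon))$ samples. The constants depend on $\gamma$, $\bar\omega\tau$, $m$, $L$, the energy bound and the smallest inertia. They do not depend on the number of buses, the damping or the placement of the actuators.

### 6.2. Case Study 2: Pressure prediction in water networks

Consider a connected pipe network with tanks and at least one reservoir, linearized with positive conductances. The inputs are flows injected at tanks or junctions. Eliminating the junction heads gives
$$\mathcal A\dot h=-\mathcal L_T(h-\Theta h_R)+\tilde Bu,\qquad \dot h_R=0.$$
Here $h$ and $h_R$ are the tank and reservoir heads, $\mathcal A$ is the diagonal matrix of tank areas, $\mathcal L_T$ is symmetric positive definite, and $\Theta$ is row-stochastic. The reservoir heads are uncontrollable.

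In the coordinates $z=(\mathcal A^{1/2}(h-\Theta h_R),h_R)$, the sampled matrix $A_1$ is symmetric with spectrum in $K=[0,1]$. Thus $\mu=0$. The output row of tank $i$ has norm at most $(1+1/\mathcal A_{ii})^{1/2}$.

Suppose $\|z\|_2$ is bounded as in Case Study 1. For any $\gamma>0$, DeePC predicts the tank heads with error $O(\varepsilon^{1-\gamma})$ from $O(\log(1/\varepsilon))$ samples. The constants depend only on $\gamma$, $m$, $L$, the state bound and the smallest tank area. The online reservoir heads may differ from those in the experiment.

## 7. Conclusion

Under bounded noise, not knowing the model multiplies the best finite-memory prediction error, in the worst case, by the product of the model-based noise gains of the outputs. When these gains are at least two, this is sharp up to a factor depending only on the number of outputs. DeePC with recent columns attains the bound up to the input constant $\kappa$, without assumptions on order, stability, controllability or observability.

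Two questions remain open. We have not determined the optimal dependence on the length of the experiment. We also do not know whether the full product is necessary for plants with several outputs whose spectrum lies in the closed unit disc.

## Appendix: Proof of Theorem 6

**(a)** Fix $\nu'\in(\mu,\nu)$. The set $K\cap\mathbb T$ is closed and symmetric and has normalized measure $\mu$. Approximate its indicator from above by an even continuous function, and then apply the Weierstrass theorem. This gives a cosine polynomial $h(\phi)=\sum_{j\ge0}h_j\cos j\phi$ with
$$h>0\ \text{everywhere},\qquad h(\phi)>1\ \text{ if }e^{\mathrm i\phi}\in K,\qquad h_0\le\nu'.$$
The function $\exp(-\sum_{j\ge1}h_j\zeta^{-j})$ has modulus $e^{h_0-h}$ on $\mathbb T$. A sufficiently long truncation $\psi$ of its power series in $\zeta^{-1}$ therefore has real coefficients and satisfies
$$\psi(\infty)=1,\qquad |\psi|<e^{\nu'}\ \text{on }\mathbb T,\qquad |\psi|<e^{\nu'-1}\ \text{on }K\cap\mathbb T .$$
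By compactness, the last inequality holds on $K\cap\{|\zeta|\ge r\}$ for some $r\in(0,1)$.

For large $n$, the function $b=\zeta^n\psi$ is a monic polynomial. It tends to zero uniformly on $|\zeta|\le r$ as $n\to\infty$. Fix $n\ge1$ so large that
$$|b|\le e^{\nu'}\ \text{on }\mathbb T,\qquad |b|\le e^{\nu'-1}\ \text{on }K.$$

Put $k=\lceil\log(1/\varepsilon)\rceil$. Let $b_k$ be the polynomial part of the expansion of $\zeta^{L-1}\psi^{-k}$ at infinity. The coefficient of $\zeta^{-j}$ in $\psi^{-k}$ is a polynomial in $k$ of degree at most $j$, so $\|b_k\|_1=O(k^{L-1})$. Moreover,
$$a:=b_k\,b^k=\zeta^{nk+L-1}+O(\zeta^{nk-1}).$$
Hence $a$ has the form required in Definition 2, with degree $M=nk+L-1$.

The Cauchy–Schwarz inequality and Parseval's identity give $\|b^k\|_1\le\sqrt{nk+1}\,e^{k\nu'}$. Consequently,
$$\|a\|_1=O(k^L\varepsilon^{-\nu'}),\qquad \max_K|a|=O(k^{L}\varepsilon^{1-\nu'}).$$
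By (6), $a$ is an $\eta$-annihilator of every plant of type $(K,c)$, with
$$\eta=c^3\max_K|a|+\varepsilon\|a\|_1=O(k^L\varepsilon^{1-\nu'}).$$
Take $N=M$. Then $e_i\le\eta$, and the pulse experiment has $\kappa=O(k)$. By (13), the error is $O(k^{2L+1}\varepsilon^{1-2\nu'})=O(\varepsilon^{1-2\nu})$.

**(b)** Let $K'=K\cup(-K)$, which has normalized measure $2\mu$. Let $\mathcal S\subset\mathbb R^{t+1}$ be the convex hull of the vectors
$$(\cos(k\phi+\alpha))_{k=0}^t,\qquad e^{\mathrm i\phi}\in K',\ \alpha\in\mathbb R .$$
Identify $(a_0,\dots,a_t)$ with the polynomial $a=\sum a_k\zeta^k$. The compact convex set $\mathcal S+[-\varepsilon,\varepsilon]^{t+1}$ has support function
$$\lambda(a)=\max_{K'}|a|+\varepsilon\|a\|_1 .$$
We have $|a|\le\lambda(a)$ on $K'$ and $|a|\le\lambda(a)/\varepsilon$ on $\mathbb T$. For $a\ne0$, Jensen's formula gives
$$|a_t|\le\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|a(e^{\mathrm i\phi})|\,d\phi\Big)\le\lambda(a)\,\varepsilon^{-(1-2\mu)} .$$
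By the separation theorem, the vector $(0,\dots,0,\varepsilon^{1-2\mu})$ belongs to this set. Write it as $\xi_1+\xi_2+v$, where $\|v\|_\infty\le\varepsilon$ and $\xi_1,\xi_2$ collect the frequencies in $K$ and $-K$, respectively.

Each of $\xi_1,\xi_2$ is a finite sum $\sum_j\gamma_j\cos(k\phi_j+\alpha_j)$ with $\gamma_j\ge0$ and $\sum_j\gamma_j\le1$. Realize each term by a planar rotation through $\phi_j$, with initial state $\sqrt{\gamma_j}(\cos\alpha_j,\sin\alpha_j)^\top$ and output row $[\sqrt{\gamma_j}\ \ 0]$. This gives plants of types $(K,1)$ and $(-K,1)$ without input action.

Let both plants be at rest and noise-free offline. Their admissible online outputs $\xi_1+v$ and $-\xi_2$ agree before time $t$ and differ by $\varepsilon^{1-2\mu}$ at time $t$. Every method therefore errs by at least half this amount on one of them. ∎

## References

[1] L. Dai, *Singular Control Systems*, Springer, 1989.

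[2] J. Coulson, J. Lygeros, F. Dörfler, Data-enabled predictive control: In the shallows of the DeePC, European Control Conference, 2019.

[3] J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor, A note on persistency of excitation, Systems & Control Letters 54 (2005).

[4] P. Schmitz, T. Faulwasser, K. Worthmann, Willems' fundamental lemma for linear descriptor systems and its use for data-driven output-feedback MPC, arXiv:2202.07930.

[5] Y. Yu et al., On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma, arXiv:2102.02953.

[6] Y. Zhang, Y. Wang, J. Shang, Y. Xia, J. Zhang, Data-driven analysis and predictive control of descriptor systems with application to power and water networks, arXiv:2508.16091.

[7] J. Berberich, J. Köhler, M. A. Müller, F. Allgöwer, Data-driven model predictive control with stability and robustness guarantees, IEEE Transactions on Automatic Control 66 (2021).

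[8] J. Coulson, H. J. van Waarde, J. Lygeros, F. Dörfler, A quantitative notion of persistency of excitation and the robust fundamental lemma, IEEE Control Systems Letters 7 (2023).

[9] A. Sasfi, J. Eising, F. Dörfler, Soft projections for robust data-driven control, arXiv:2604.00900.

[10] J. He, F. Zhao, Y. Li, Y. Ju, F. Dörfler, H. Hjalmarsson, Fundamental limits of data-driven predictive control, arXiv:2611.15289.

[11] H. J. van Waarde, C. De Persis, M. K. Camlibel, P. Tesi, Willems' fundamental lemma for state-space systems and its extension to multiple datasets, IEEE Control Systems Letters 4 (2020).

[12] A. Vahidi-Moghaddam et al., Online reduced-order data-enabled predictive control, arXiv:2407.16066.

[13] R. Dinkla et al., Data-enabled predictive repetitive control, arXiv:2408.15210.

[14] E. Hazan, H. Lee, K. Singh, C. Zhang, Y. Zhang, Spectral filtering for general linear dynamical systems, NeurIPS, 2018.

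[15] M. Simchowitz, R. Boczar, B. Recht, Learning linear dynamical systems with semi-parametric least squares, arXiv:1902.00768.

[16] A. Marsden, E. Hazan, Universal sequence preconditioning, arXiv:2502.06545.

[17] A. Marsden, E. Hazan, The power of second order methods for sequence preconditioning, arXiv:2605.08390.

[18] A. Juditsky, A. Nemirovski, Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities, arXiv:0809.0814.

[19] Z. Harchaoui, A. Juditsky, A. Nemirovski, D. Ostrovskii, Adaptive denoising of signals with local shift-invariant structure, arXiv:1806.04028.

[20] C. A. Micchelli, T. J. Rivlin, A survey of optimal recovery, in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[21] K. Poolla, A. Tikku, On the time complexity of worst-case system identification, IEEE Transactions on Automatic Control 39 (1994).

[22] N. Dokuchaev, On predictors for band-limited and high-frequency time series, arXiv:1112.0100.

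[23] M. Mishali, Y. C. Eldar, Blind multiband signal reconstruction: Compressed sensing for analog signals, IEEE Transactions on Signal Processing 57 (2009).

[24] M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM Journal on Matrix Analysis and Applications 38 (2017).
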